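\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Vm}{V_{\mathrm{mix}}}
\newcommand{\Vb}{V_{\mathrm{bar}}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\runin}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Optimal Communication Rates for\\ Federated Audits of Demographic Disparity}
\author{Claude}
\date{Autonomous unpublished manuscript}

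\begin{document}
\maketitle

\begin{abstract}
An auditor of a scoring system run by $d$ institutions needs the disparity of the pooled
population, but receives only a short message from each institution.
Charpentier et al.\ (2026) measure this disparity by a Wasserstein--Fr\'echet functional $G_p$,
$p\in\{1,2\}$. Under density assumptions, they estimate it from $k$ quantiles per silo and group
with discretization error $O(1/k)$. We determine the best possible error with $B$ bits per silo,
up to absolute constants, for arbitrary score laws on $[0,1]$ and $d\ge2$ silos of equal weight.
For $G_2$ it is $B^{-2}$ for deterministic protocols, $B^{-2}d^{-1/2}$ for randomized one-shot
protocols, and $B^{-5/2}d^{-1/2}$ for randomized interactive protocols, where two rounds suffice.
For $G_1$ it is $B^{-1}$ without randomness and $B^{-3/2}d^{-1/2}$ with it, whatever the number of
rounds. The upper bounds extend to all weights. Sampling adds $O(n^{-1/2})$, where $n$ is the total
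sample size. We also sharpen the ANOVA bounds on $G_2$ and estimate every term of the decomposition
with error $O(B^{-2})$.
\end{abstract}

\section{Introduction}

When several hospitals, banks or courts score individuals, demographic parity concerns everyone
they serve. Each institution can pass its own audit while the pooled scores of two groups differ.
Since records usually cannot be pooled, the auditor has to work from summaries.

\citet{charpentier} formalize this task and give a one-shot protocol in which each silo reports its
group counts and $k$ quantiles per group. For densities bounded above and away from zero, their
convergence result (Proposition~4.3 there) reads
\begin{equation}\label{eq:old}
|\widehat G_{k,p}-G_p|=O_{\PP}\Big(\frac1k+\sqrt{\frac{\log k}{n_{\min}}}\Big),
\end{equation}
where $n_{\min}$ is the size of the smallest silo--group cell. This paper improves both terms,
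removes the density assumptions, and proves that the new rates are optimal among all protocols.

\subsection{Motivation}

Existing methods leave two questions open.

\runin{(i) What should a silo send?}
Streaming and mergeable summaries have been used to estimate Wasserstein distances
\citep{basu,nguyen}. Second-order accuracy is known for sketches of two regular laws.
\citet[Appendix~B]{charpentier} obtain $O(k^{-2})$ in the centralized case for $C^2$ quantile
functions. \citet{akbari} obtain $O(k^{-2})$ for $W_2^2$ from $k$ centroids, when the quantile
functions are Lipschitz and the cells have mass $O(1/k)$; they also show that general centroid
sketches can err by $k^{-3/2}$. These results count real numbers, and each law is sketched as a
whole. In a federation, each group law is a mixture that nobody holds, and it may have atoms and
gaps. The unbiased federated estimator of \citet{vauthier} handles such laws by evaluating cdfs at
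$k$ random points, at the Monte Carlo rate $k^{-1/2}$.

\runin{(ii) What do randomness and interaction add?}
For distributed quantiles, randomization saves a factor $\sqrt d$ \citep{huang11,huang14}.
For sketching a one-dimensional hinge loss to accuracy $\varepsilon$, the space needed scales as
$\varepsilon^{-1/2}$ \citep{andoni}. For two parties holding laws $\mu$ and $\nu$, \citet{gopalan}
find the communication exponents $2/3$ for $\PP(x\ge y)$ and $2/5$ for $\E|x-y|$, where
$(x,y)\sim\mu\otimes\nu$. These three exponents reappear below. The quantities just listed are
linear or bilinear in the data, whereas $G_p$ is the value of an optimization problem over the
pooled laws. To our knowledge, its optimal rates were not known.

\runin{A minimal example.}
No better decoding of the $k$ quantiles can improve the first term of \eqref{eq:old}. Give every
silo the quantile function $Q_1(u)=\frac58+\frac u4$ in group $1$, and in group $0$ one of
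\[
Q_0^{\pm}(u)=\frac18+\frac u4\pm\frac{\cos^2(\pi ku)}{8\pi k}.
\]
All densities are continuous and lie between $8/3$ and $8$ on their supports. The functions
$Q_0^+$ and $Q_0^-$ agree at the reported levels $(\ell-\frac12)/k$. Yet the two values of $W_p^p$
differ by $1/(8\pi k)$, for both $p=1$ and $p=2$. The messages themselves must change.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Second-order accuracy without regularity.} A deterministic message of $B$ bits per
silo determines $G_2$ to within $O(B^{-2})$ for all score laws on $[0,1]$.
\item \textbf{Optimal rates in three models.} Theorem~\ref{thm:main} gives matching upper and lower
bounds in $B$ and $d$, with no logarithmic gap, for deterministic, randomized one-shot and
randomized interactive protocols. A second round improves the rate for $G_2$ but not for $G_1$.
Further rounds improve neither.
\item \textbf{Sampling error at the pooled rate.} The second term of \eqref{eq:old} becomes
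$n^{-1/2}$, even when some cells are empty (Corollary~\ref{cor:sample}).
\item \textbf{Sharper diagnostics.} We tighten the remainder bound in the ANOVA theorem of
\citet{charpentier} and estimate all its terms at the optimal deterministic rate
(Theorem~\ref{thm:anova}).
\end{itemize}

\runin{Organization.}
Section~\ref{sec:setting} fixes the model and Section~\ref{sec:haar} builds the sketch.
Section~\ref{sec:fed} states the main theorem, and Section~\ref{sec:anova} treats the decomposition.
Full proofs are in the appendices.

\section{Setting and audit model}\label{sec:setting}

\subsection{Score laws and notation}

Scores lie in $[0,1]$; any known bounded range reduces to this by scaling. Silo $j\in[d]$ holds an
arbitrary score law $\nu_{j,s}$ for each group $s\in\{0,1\}$. Group $s$ has population share
$\alpha_s>0$, and a fraction $\pi_{j\mid s}$ of it belongs to silo $j$. Put
\[
\nu_s:=\sum_j\pi_{j\mid s}\,\nu_{j,s},\qquad \sigma^2:=\sum_{j,s}\pi_{j\mid s}^2 .
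\]
The weights are \emph{balanced} if every $\pi_{j\mid s}$ equals $1/d$, in which case
$\sigma=\sqrt{2/d}$. We write $F_{j,s},F_s$ for the cdfs and $Q_{j,s},Q_s$ for the quantile
functions. Integrals without limits are over $[0,1]$. For a random variable,
$\rms{Y}:=(\E Y^2)^{1/2}$. All constants, including those in $O(\cdot)$, are absolute.

\begin{definition}[Disparity functional; \citealp{charpentier}]
For $p\in\{1,2\}$, let $G_p:=\min_\nu\sum_s\alpha_sW_p(\nu_s,\nu)^p$. Equivalently,
\[
G_p=\kappa_pW_p^p,\qquad W_p^p:=\int|Q_0-Q_1|^p,\qquad
\kappa_1:=\min(\alpha_0,\alpha_1),\quad\kappa_2:=\alpha_0\alpha_1 .
\]
\end{definition}

Cdfs are linear in the local laws, so we express $W_p^p$ through $\Delta(x,y):=F_0(x)-F_1(y)$ and
its positive and negative parts $\Delta_\pm$. By \citet[Theorems~2.9 and~2.11]{bobkov},
$W_1=\int|F_0-F_1|$ and $W_2^2=2\iint_{x<y}\Delta_++2\iint_{x>y}\Delta_-$. Substituting
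$\Delta_-=\Delta_+-\Delta$ gives
\begin{align}
W_1&=2\int\Delta_+(x,x)\,dx-\int F_0+\int F_1,\label{eq:W1}\\
W_2^2&=2T-2\int xF_0(x)\,dx+2\int(1-y)F_1(y)\,dy,\qquad T:=\iint\Delta_+ .\label{eq:W2}
\end{align}

\subsection{Protocols and budgets}

A protocol has finitely many rounds. In each round the silos simultaneously send prefix-free
binary messages. A message may depend on the silo's own laws, on public and private coins, and on
all messages of earlier rounds. The server computes its estimate from the messages, the public
coins and the weights. In practice the weights come from the group counts, which we do not charge
for.

The protocol has \emph{budget} $B$ if, on every input, each silo sends at most $B$ bits on average
over the coins. It is \emph{one-shot} if it has one round, and \emph{deterministic} if it uses no
coins. Our lower bounds let the silos know the weights. Our protocols do not need them to.

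\section{Haar approximation of local laws}\label{sec:haar}

\subsection{Rounding and the sketch}

For $a\ge0$ and a step $\delta>0$, put $[a]_\delta:=\delta\lfloor a/\delta+\theta\rfloor$.
Deterministic rounding takes $\theta=0$. Randomized rounding takes a private $\theta$, uniform on
$[0,1)$, and is unbiased. Unless stated otherwise, each use draws a fresh $\theta$. In both cases
\begin{equation}\label{eq:round}
|[a]_\delta-a|\le\delta,\qquad \E([a]_\delta-a)^2\le\delta\min(a,\delta).
\end{equation}

Let $\cD_m$ be the set of dyadic subintervals of $[0,1)$ of length $2^{-m}$, $m\ge0$. Let $h_I$
equal $1$ on the right half of $I$, $-1$ on the left half, and $0$ elsewhere. A nondecreasing
function $f$ with values in $[0,1]$ has the $L^2$ expansion $f=\int f+\sum_Ic_I(f)h_I$, where
$c_I(f):=|I|^{-1}\int fh_I$. This coefficient is half the difference between the averages of $f$ on
the two halves of $I$. Hence
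\begin{equation}\label{eq:coef}
c_I(f)\ge0,\qquad\sum_{I\in\cD_m}c_I(f)\le\tfrac12 .
\end{equation}

\begin{definition}[Haar sketch]
Let $k=2^K$, $w_m:=2^{-|m-K|/2}$ and $\delta_m:=2^mw_m/k^2$. The sketch of $f$ is
\[
\widetilde f:=\Big[\int f\Big]_{k^{-2}}+\sum_{m\ge0}\sum_{I\in\cD_m}[c_I(f)]_{\delta_m}\,h_I .
\]
\end{definition}

Note that $\sum_mw_m\le6$. We measure errors in $L^2$ and in the weaker norm
$\|e\|_\star:=\sup_{x\in[0,1]}|\int_0^xe|$.

\begin{proposition}[Size and accuracy]\label{prop:sketch}
With either rounding, $\widetilde f$ can be sent with $O(k)$ bits on average, and
\[
\E\|\widetilde f-f\|_2^2\le4k^{-2},\qquad\|\widetilde f-f\|_\star\le4k^{-2}.
\]
\end{proposition}

These orders are those of the classical entropy bounds for monotone and convex functions
\citep{birman,bronshtein}. We use this particular code because its randomized version is unbiased
and, by \eqref{eq:round}, adds little noise where $f$ is nearly flat.

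\subsection{Stability under mixtures and barycenters}

Mixtures average cdfs, and barycenters average quantile functions. The norm $\|\cdot\|_\star$
controls both operations, because integrated cdfs and integrated quantile functions are convex
conjugates \citep[see][]{gushchin}. Integrated quantile errors also appear in \citet{akbari}.

\begin{proposition}[Stability]\label{prop:stab}
\textup{(a)} Two laws on $[0,1]$ satisfy $\|Q-Q'\|_\star\le\|F-F'\|_\star$.

\noindent\textup{(b)} If $f,g,f',g'$ are nondecreasing with values in $[0,1]$, then
\[
\big|\|f-g\|_2^2-\|f'-g'\|_2^2\big|\le8\big(\|f-f'\|_\star+\|g-g'\|_\star\big).
\]
\end{proposition}

\section{Federated measurement from $B$ bits}\label{sec:fed}

\subsection{Protocols}

We outline four protocols, each using $O(k)$ bits per silo. Appendix~\ref{app:upper} specifies them
in full.

\runin{Deterministic.}
Each silo sketches its two cdfs. The server picks any laws that would have produced the same
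sketches, and evaluates $G_p$ on them.

\runin{Randomized one-shot, $p=2$.}
Call a Borel set $A\subset[0,1]^2$ a \emph{staircase} if it is closed under increasing $x$ and
decreasing $y$. The set $\{\Delta>0\}$ is a staircase, so $T=\max_A\iint_A\Delta$. From randomized
sketches the server forms $\widetilde F_s:=\sum_j\pi_{j\mid s}\widetilde F_{j,s}$, which need not be
monotone, and computes
\begin{equation}\label{eq:That}
\widehat T:=\sup_{A\text{ staircase}}\iint_A\big(\widetilde F_0(x)-\widetilde F_1(y)\big)\,dx\,dy .
\end{equation}

\runin{Randomized one-shot, $p=1$.}
As in \citet{vauthier}, the silos evaluate their cdfs at public random points. We use the sketches
as a control variate. Each value is sent at a random precision, and the debiasing device of
\citet{rhee} removes the rounding bias at a cost of $O(1)$ bits per point.

\runin{Two rounds, $p=2$.}
The first round predicts the sign of $\Delta$ outside a set of area $O(1/k)$. Where the prediction
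is right, $\Delta_+$ is linear in the data and cheap to integrate. The second round samples the
remaining set and corrects the wrong predictions.

\subsection{Optimal rates}

Define the rate $\gamma_p$ of each class of protocols as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
&deterministic&randomized one-shot&randomized interactive\\
\midrule
$\gamma_1$&$B^{-1}$&$\sigma B^{-3/2}$&$\sigma B^{-3/2}$\\
$\gamma_2$&$B^{-2}$&$\sigma B^{-2}$&$\sigma B^{-5/2}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Optimal error with $B$ bits per silo]\label{thm:main}
There are absolute constants $B_0,c,C>0$ such that the following holds for all $B\ge B_0$,
$p\in\{1,2\}$ and each of the three classes.
\begin{enumerate}
\item[\textup{(a)}] For every $d$ and all weights, some protocol of the class with budget $B$
satisfies $\rms{\widehat G-G_p}\le C\kappa_p\gamma_p$ for all local laws on $[0,1]$. It uses two
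rounds for the rate $\sigma B^{-5/2}$ and one round otherwise.
\item[\textup{(b)}] For $d\ge2$ and balanced weights, every protocol of the class with budget $B$
has $\rms{\widehat G-G_p}\ge c\kappa_p\gamma_p$ for some local laws. In the first and third classes
this holds for any number of rounds.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The delicate upper bound is the one for \eqref{eq:That}, where a uniform bound on the noise would
lose a logarithm. A staircase can collect noise only by moving across regions that carry mass, and
that move lowers its true value by more than it gains. The lower bounds hide $k\asymp B$ random
signs in each silo. Given the transcript, these signs can be coupled with fresh signs that agree
with them in almost every position. All six bounds follow from this coupling. See
Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

Now let the data be $n$ i.i.d.\ triples (silo, group, score). The silos report their cell counts
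$n_{j,s}$, and the protocol is run on the empirical laws with the empirical weights. Empty cells
get weight zero. If a whole group is absent, the output is $0$.

\begin{corollary}[Finite samples]\label{cor:sample}
For every population and every $n\ge1$, the protocols of Theorem~\ref{thm:main} satisfy
\[
\rms{\widehat G-G_p}\le C\big(\gamma_p+n^{-1/2}\big).
\]
For $d\ge2$, balanced weights and $\alpha_0=1/2$, this is the minimax rate in both randomized
classes.
\end{corollary}

\runin{Interpretation.}
Take balanced weights and $n\ge d$. Besides the counts, estimating $G_2$ with the centralized
accuracy $n^{-1/2}$ takes $O(n^{1/4})$ bits per silo deterministically, $O((n/d)^{1/4})$ bits in one
randomized round, and $O((n/d)^{1/5})$ bits in two. A fixed grid needs of order $n^{1/2}$ quantiles
to bring its discretization error to that level.

\section{ANOVA decomposition: sharper bounds and estimation}\label{sec:anova}

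Let $Q_s^*:=\sum_j\pi_{j\mid s}Q_{j,s}$, $\bar Q:=\sum_s\alpha_sQ_s$ and
$\bar Q^*:=\sum_s\alpha_sQ_s^*$. \citet[Theorem~5.1]{charpentier} write $G_2=\Vm+\Vb+R$, with
\[
\Vm:=\sum_s\alpha_s\|Q_s-Q_s^*\|_2^2,\qquad\Vb:=\sum_s\alpha_s\|Q_s^*-\bar Q\|_2^2,
\]
and prove $|R|\le2\sqrt{\Vm\Vb}$. They also report the heterogeneity
$H_2=\alpha_0\alpha_1\|F_0-F_1\|_2^2$. Both $\Vm$ and $\Vb$ contain the term
$V_0:=\|\bar Q-\bar Q^*\|_2^2$, which measures a displacement common to the two groups and therefore
contributes no disparity.

\begin{theorem}[Refined decomposition]\label{thm:anova}
\textup{(a)} One has $\Vm^2\le V_0\le\min(\Vm,\Vb)$ and
\[
|R+2V_0|\le2\sqrt{(\Vm-V_0)(\Vb-V_0)} .
\]
In particular, $-2\sqrt{\Vm\Vb}\le R\le2\sqrt{\Vm\Vb}-4\Vm^2$.

\noindent\textup{(b)} For $B\ge B_0$, the deterministic one-shot protocol estimates $\Vm$, $\Vb$,
$V_0$, $R$ and $H_2$ to within $CB^{-2}$, for all local laws. For $d\ge2$ and balanced weights, no
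deterministic protocol with budget $B$ always estimates $\Vm$, $\Vb$ and $R$ to within
$c\kappa_2B^{-2}$.
\end{theorem}

Thus the earlier upper bound on $R$ is never attained unless $\Vm=0$.

\section{Discussion and conclusion}

The $1/k$ error of quantile audits comes from the choice of message. Preserving integrated cdfs
gives second-order accuracy for $G_2$. Independent rounding gains a factor $\sqrt d$, and one round
of feedback gains a further factor $\sqrt B$.

\runin{Limitations.}
Optimality refers to root-mean-square error and average message length. The lower bounds use
balanced weights and atomic laws, so smoother classes or very unequal weights may allow faster
rates. Scores must have a known bounded range. We have not optimized constants or server
computation, and we report no experiments.

\runin{Conclusion.}
For arbitrary bounded scores and balanced silos, the trade-off between communication and accuracy
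in estimating $G_1$ and $G_2$ is determined up to constants.

\section*{Impact Statement}
Shorter messages can make population-level audits easier to run. They do not by themselves protect
individuals, and none of our protocols has a formal privacy guarantee. An accurate value of $G_p$
also addresses only one notion of fairness.

\appendix

\section{Technical lemmas}

\begin{lemma}[Coding]\label{lem:code}
A list of $N$ nonnegative integers with expected sum at most $M$ can be sent with
$O(N\log(2+M/N))$ bits on average.
\end{lemma}
\begin{proof}
Elias's gamma code writes an integer $t\ge0$ with $O(\log(2+t))$ bits. Apply Jensen's inequality.
\end{proof}

\begin{lemma}[Linear statistics]\label{lem:lin}
Let $g:[0,1]\to[0,1]$ be known to all parties. With $O(\log 2k)$ bits per silo in one round, the
server obtains an unbiased estimate of $\int gF_s$ with rms error at most $\sigma k^{-3}$.
\end{lemma}
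\begin{proof}
Silo $j$ sends the randomized rounding $[\int gF_{j,s}]_{k^{-3}}$, and the server takes the weighted
sum. The errors are independent and centered.
\end{proof}

\begin{lemma}[Unbiased probes]\label{lem:probe}
Let $z_i=(x_i,y_i)\in[0,1]^2$, $i\le N$, and $\epsilon>0$ be known to all parties. With
$O(N\log(2+\frac1{N\epsilon}))$ bits per silo on average, in one round, the server obtains
independent variables $Y_i$ with $\E Y_i=\Delta_+(z_i)$ and
$\operatorname{Var}Y_i\le16\sigma^2\epsilon^2$. The same holds for $\Delta_-$.
\end{lemma}
\begin{proof}
Silo $j$ sends the integers $\lfloor F_{j,0}(x_i)/\epsilon\rfloor$ through their increments, in
increasing order of $x_i$. It does the same for $F_{j,1}(y_i)$. Each list of increments has sum at
most $1/\epsilon$, so Lemma~\ref{lem:code} gives the stated cost.

Draw independent public levels $L_i$ with $\PP(L_i=\ell)=2^{-\ell}$, $\ell\ge1$. For
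$\ell\in\{0,L_i-1,L_i\}$, the silo sends randomized roundings of $F_{j,0}(x_i)$ and $F_{j,1}(y_i)$
with step $\epsilon2^{-\ell}$. Given the integers above, each has at most $2^\ell+1$ possible
values. This adds $O(N)$ bits on average. Taking weighted sums, the server gets estimates
$\Delta_i^{(\ell)}$ with $\rms{\Delta_i^{(\ell)}-\Delta(z_i)}\le\sigma\epsilon2^{-\ell}$. Following
\citet{rhee}, set
\[
Y_i:=(\Delta_i^{(0)})_++2^{L_i}\big((\Delta_i^{(L_i)})_+-(\Delta_i^{(L_i-1)})_+\big).
\]
The second term has second moment at most
$\sum_{\ell\ge1}2^\ell(3\sigma\epsilon2^{-\ell})^2=9\sigma^2\epsilon^2$. Hence
$\rms{Y_i-\Delta_+(z_i)}\le4\sigma\epsilon$. The mean telescopes to
$\lim_\ell\E(\Delta_i^{(\ell)})_+=\Delta_+(z_i)$. The argument for $\Delta_-$ is identical.
\end{proof}

\begin{lemma}[Transport inequality; \citealp{marton}]\label{lem:marton}
Every law $P$ on $\{\pm1\}^k$ has a coupling $(X,X')$ with the uniform law $P_0$ such that
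$\E\,d_H(X,X')\le\sqrt{k\,\mathrm{KL}(P\|P_0)/2}$. Here $d_H$ is the Hamming distance and
$\mathrm{KL}$ is in nats.
\end{lemma}

\section{Proofs for Section~\ref{sec:haar}}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
At level $m$ the sketch consists of the nonnegative integers $[c_I]_{\delta_m}/\delta_m$. By
\eqref{eq:coef}, their expected sum is at most $1/\delta_m$.

For $m=K-\ell$ with $\ell\ge0$, there are $k2^{-\ell}$ integers and $1/\delta_m=k2^{3\ell/2}$. By
Lemma~\ref{lem:code} they cost $O(k2^{-\ell}(1+\ell))$ bits.

For $m=K+\ell$ with $\ell\ge1$, regard the integer at $I$ as a number of tokens placed on $I$. The
level carries at most $k2^{-\ell/2}$ tokens on average. Go through the $k$ intervals of $\cD_K$ and
list the tokens inside each, followed by an end marker. A token is described by its dyadic path,
using $O(\ell)$ bits. All these levels together cost $O(k+\sum_\ell\ell k2^{-\ell/2})=O(k)$ bits on
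average. In particular, $\widetilde f$ is almost surely a finite sum. The rounded mean costs
$O(\log2k)$ bits, so the total is $O(k)$.

Write $\widetilde f-f=\xi_\emptyset+\sum_I\xi_Ih_I$, where the $\xi$'s are the rounding errors.
Orthogonality, \eqref{eq:round} and \eqref{eq:coef} give
\[
\E\|\widetilde f-f\|_2^2\le k^{-4}+\sum_m2^{-m-1}\delta_m\le4k^{-2}.
\]
The function $x\mapsto\int_0^xh_I$ vanishes outside $I$ and is bounded by $|I|/2$. Therefore
$\|\widetilde f-f\|_\star\le k^{-2}+\sum_m2^{-m-1}\delta_m\le4k^{-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Fubini's theorem and the monotonicity of $F$ give, for $u\in[0,1]$,
\begin{equation}\label{eq:legendre}
\int_0^uQ=\int(u-F)_+=\max_{x\in[0,1]}\Big(ux-\int_0^xF\Big).
\end{equation}
This proves (a). A nondecreasing $\phi$ with values in $[0,1]$ equals
$\int\mathbf 1\{\phi>t\}\,dt$, and each set $\{\phi>t\}$ is an interval ending at $1$. Hence
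$|\langle e,\phi\rangle|\le2\|e\|_\star$ for every $e$. The difference in (b) equals
$\langle(f-f')-(g-g'),\,f+f'-g-g'\rangle$, so four applications of this bound prove (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

It suffices to estimate $W_p^p$. Each protocol uses at most $C_0k$ bits per silo on average, for an
absolute constant $C_0$. Take $B_0=C_0$, and let $k=2^K$ be the largest power of two with
$C_0k\le B$. In the randomized protocols, Lemma~\ref{lem:lin} handles the linear terms of
\eqref{eq:W1} and \eqref{eq:W2}.

\subsection{Deterministic protocols}\label{app:det}

Let $F'_{j,s}$ be a cdf on $[0,1]$ with the same deterministic sketch as $F_{j,s}$. By
Proposition~\ref{prop:sketch}, the two are within $4/k$ in $L^2$ and within $8/k^2$ in
$\|\cdot\|_\star$. The same bounds hold for the mixtures. So the plug-in value of $W_1$ errs by at
most $8/k$. By Proposition~\ref{prop:stab}, the plug-in value of $W_2^2$ errs by at most $128/k^2$.

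\subsection{One randomized round for $p=2$}

For $x,u\in[0,1]$, define
\[
\cE_s(x):=\int_0^x(\widetilde F_s-F_s),\qquad
\Gamma_s(x,u):=\int_0^x(F_s-u)-\min_{z\in[0,1]}\int_0^z(F_s-u),
\]
and $M_s(u):=\sup_x\{|\cE_s(x)|-\frac12\Gamma_s(x,u)\}$. Note that $M_s(u)\ge0$.

\begin{lemma}[Noise against loss of optimality]\label{lem:peel}
For each $s$ and each $u\in[0,1]$, $\rms{M_s(u)}\le C\sigma k^{-2}$.
\end{lemma}
\begin{proof}
Drop the index $s$. Let $\xi_{j,I}$ be the rounding errors of silo $j$, and put
$\xi_I:=\sum_j\pi_j\xi_{j,I}$, also for $I=\emptyset$. Let $x_u$ attain the minimum in the
definition of $\Gamma$. Since $F$ is nondecreasing, $\Gamma(x,u)$ is the integral of $|F-u|$ over the
segment between $x_u$ and $x$.

At each level fix $I_m^0\in\cD_m$ whose closure contains $x_u$. For $I\in\cD_m$, let $t_{j,I}$ be the
sum of $c_J(F_j)$ over the intervals $J\in\cD_m$ lying strictly between $I^0_m$ and $I$. We have
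$\int_J|F-u|\ge\int(F-u)h_J=|J|\,c_J(F)$. Therefore
\[
\Gamma(x,u)\ge2^{-m}\sum_j\pi_jt_{j,I}\qquad\text{for }x\in I\in\cD_m .
\]
Put $\lambda_m:=w_m/6$, so that $\sum_m\lambda_m\le1$. If $x\in[0,1)$ and $I_m\in\cD_m$ contains $x$,
then
\begin{equation}\label{eq:peel}
|\cE(x)|-\tfrac12\Gamma(x,u)\le|\xi_\emptyset|
+\sum_m2^{-m-1}\Big(|\xi_{I_m}|-\lambda_m\sum_j\pi_jt_{j,I_m}\Big).
\end{equation}

Call $I\in\cD_m$ \emph{near for $j$} if $\lambda_mt_{j,I}<\delta_m$. This property does not depend on
the coins. Let $\zeta_I$ be the sum of $\pi_j\xi_{j,I}$ over the silos $j$ for which $I$ is near.
Every other silo has $|\xi_{j,I}|\le\delta_m\le\lambda_mt_{j,I}$. So the bracket in \eqref{eq:peel}
is at most $|\zeta_{I_m}|$. Using continuity at $x=1$, we get
\[
M(u)\le|\xi_\emptyset|+\sum_m2^{-m-1}\Big(\sum_{I\in\cD_m}\zeta_I^2\Big)^{1/2}.
\]

The intervals of $\cD_m$ that are near for $j$ form a block containing $I_m^0$. Remove $I_m^0$ and
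the two ends of the block. The remaining coefficients $c_I(F_j)$ sum to at most
$2\delta_m/\lambda_m$, because both ends are near. Independence across silos and \eqref{eq:round}
now give
\[
\sum_{I\in\cD_m}\E\zeta_I^2\le\sum_j\pi_j^2\,\delta_m^2\Big(3+\frac2{\lambda_m}\Big)
\le\frac{30\,\sigma^2\delta_m^2}{w_m}.
\]
By Minkowski's inequality, $\rms{M(u)}\le\sigma k^{-2}(1+3\sum_m\sqrt{w_m})\le C\sigma k^{-2}$.
\end{proof}

Let $A$ be a staircase. Its section at height $y$ is an interval from some $a(y)$ to $1$, and its
section at abscissa $x$ is an interval from $0$ to some $b(x)$. Integrating in either order, its loss
is
\[
g(A):=T-\iint_A\Delta=\int\Gamma_0(a(y),F_1(y))\,dy=\int\Gamma_1(b(x),F_0(x))\,dx .
\]
Write $\widetilde\Delta(x,y):=\widetilde F_0(x)-\widetilde F_1(y)$. Then
\[
\Big|\iint_A(\widetilde\Delta-\Delta)\Big|
\le|\cE_0(1)|+\int|\cE_0(a(y))|\,dy+\int|\cE_1(b(x))|\,dx\le\Xi+g(A),
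\]
where $\Xi:=|\cE_0(1)|+\int M_0(F_1(y))\,dy+\int M_1(F_0(x))\,dx$ does not depend on $A$. Hence
$\iint_A\widetilde\Delta\le T+\Xi$ for every $A$. The staircase $A=\{\Delta>0\}$ has $g(A)=0$, so for
it $\iint_A\widetilde\Delta\ge T-\Xi$. Thus $|\widehat T-T|\le\Xi$. Finally, $\cE_0(1)$ is the pooled
rounding error of the means, so $\rms{\cE_0(1)}\le\sigma k^{-2}$. Lemma~\ref{lem:peel} and
Minkowski's integral inequality give $\rms{\widehat T-T}\le C\sigma k^{-2}$.

\subsection{One randomized round for $p=1$}

By \eqref{eq:W1}, it suffices to apply the next lemma to the uniform law on the diagonal.

\begin{lemma}[Integration against a known law]\label{lem:int}
Let $\rho$ be a probability law on $[0,1]^2$ with atomless marginals, known to all parties. With
$O(k)$ bits per silo on average, in one round, the server obtains an estimate of
$\int\Delta_+\,d\rho$ with rms error at most $5\sigma k^{-3/2}$.
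\end{lemma}
\begin{proof}
Let $\rho_0,\rho_1$ be the marginals. Silo $j$ sends randomized sketches of
$f_{j,s}:=F_{j,s}\circ Q_{\rho_s}$. The server forms
$\widetilde F_s:=\sum_j\pi_{j\mid s}\widetilde f_{j,s}\circ F_{\rho_s}$ and the corresponding
$\widetilde\Delta$. As $\rho_s$ is atomless, $F_{\rho_s}\circ Q_{\rho_s}$ is the identity on $(0,1)$.
The sketches are independent and unbiased, so
\[
\E\int(\widetilde F_s-F_s)^2d\rho_s
=\sum_j\pi_{j\mid s}^2\,\E\|\widetilde f_{j,s}-f_{j,s}\|_2^2 .
\]
Proposition~\ref{prop:sketch} then gives $\E\int(\widetilde\Delta-\Delta)^2d\rho\le8\sigma^2k^{-2}$.

In the same round, run Lemma~\ref{lem:probe} with $\epsilon=1/k$ at $k$ independent public points
$z_i\sim\rho$. The server outputs
\[
\int\widetilde\Delta_+\,d\rho+\frac1k\sum_{i=1}^k\big(Y_i-\widetilde\Delta_+(z_i)\big).
\]
Given the sketches, the summands are independent with mean
$\int(\Delta_+-\widetilde\Delta_+)\,d\rho$. Their second moments are at most
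$16\sigma^2k^{-2}+\int(\Delta-\widetilde\Delta)^2d\rho$. The mean squared error is therefore at most
$24\sigma^2k^{-3}$.
\end{proof}

\subsection{Two rounds for $p=2$}

\runin{Step 1: the first round.}
For $0\le m\le K$ put $\epsilon_m:=4^{m-K}/k$. Silo $j$ sends $[F_{j,s}(i2^{-m})]_{\epsilon_m}$ for
$0\le i\le2^m$. It uses one uniform $\theta$ for the whole list, independently for each $(j,s,m)$.
The list is nondecreasing, so by Lemma~\ref{lem:code} its increments cost $O(2^m(1+K-m))$ bits. The
sum over $m$ is $O(k)$.

Taking weighted sums gives an estimate $\Delta^{(m)}$ of $\Delta$ on the grid of mesh $2^{-m}$. It is
nondecreasing in $x$ and nonincreasing in $y$. Its rms error at each grid point is at most
$\sigma\epsilon_m$.

\runin{Step 2: a partition of the unit square.}
Call a dyadic square $[x,x')\times[y,y')$ of side $2^{-m}$ \emph{positive} if
$\Delta^{(m)}(x,y')>0$, \emph{negative} if $\Delta^{(m)}(x',y)\le0$, and \emph{undecided} otherwise.
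The values of $\Delta^{(m)}$ are nondecreasing in the direction $(1,-1)$. So each of the
$2^{m+1}-1$ diagonals of squares in this direction contains at most one undecided square.

Start from $\cU_{-1}:=[0,1)^2$. For $m=0,\dots,K$, split $\cU_{m-1}$ into the unions $\cP_m$,
$\cN_m$ and $\cU_m$ of its positive, negative and undecided squares of side $2^{-m}$. The areas
satisfy $|\cU_m|\le2^{1-m}$, and
\begin{equation}\label{eq:split}
T=\iint_{\bigcup_m\cP_m}\Delta+\iint_{\cU_K}\Delta_+
+\sum_{m=0}^K\Big(\iint_{\cP_m}\Delta_-+\iint_{\cN_m}\Delta_+\Big).
\end{equation}
On a positive square, $\Delta\ge\Delta(x,y')$, so $\Delta_-\le|\Delta^{(m)}-\Delta|(x,y')$. On a
negative square, likewise, $\Delta_+\le|\Delta^{(m)}-\Delta|(x',y)$. Sum the squares of these bounds
over all squares in $\cU_{m-1}$. That set is independent of the roundings at level $m$, so
\begin{equation}\label{eq:viol}
\E\iint_{\cP_m}\Delta_-^2\le2^{2-m}\sigma^2\epsilon_m^2,\qquad
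\E\iint_{\cN_m}\Delta_+^2\le2^{2-m}\sigma^2\epsilon_m^2 .
\end{equation}

\runin{Step 3: the second round.}
The partition is now known to all parties. We estimate the terms of \eqref{eq:split} with fresh
coins, skipping empty sets.

The first term is $\int g_0F_0-\int g_1F_1$, where $g_0$ and $g_1$ are the lengths of the sections of
$\bigcup_m\cP_m$. Lemma~\ref{lem:lin} estimates it with rms error at most $2\sigma k^{-3}$.

For the second term, apply Lemma~\ref{lem:int} to the uniform law on $\cU_K$ and multiply by
$|\cU_K|\le2/k$. The rms error is at most $10\sigma k^{-5/2}$.

For $\iint_{\cP_m}\Delta_-$, draw $2^m$ independent public points uniformly in $\cP_m$. Probe
$\Delta_-$ there with $\epsilon=\epsilon_m$, and multiply the average of the probes by $|\cP_m|$. This
costs $O(2^m(1+K-m))$ bits. Given the first round, the estimate is unbiased with variance at most
\[
2^{-m}\Big(|\cP_m|\iint_{\cP_m}\Delta_-^2+16\,|\cP_m|^2\sigma^2\epsilon_m^2\Big).
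\]
By \eqref{eq:viol} and $|\cP_m|\le2^{2-m}$, its mean squared error is at most
$272\cdot2^{-3m}\sigma^2\epsilon_m^2=272\,\sigma^2k^{-5}2^{m-K}$. Treat $\cN_m$ in the same way.
Summing over $m$, the cost is $O(k)$ and the rms error is $O(\sigma k^{-5/2})$. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

Again we work with $W_p^p$. Set $\tau:=10^{-5}$, $k:=\lceil B/\tau^2\rceil$ and
$r:=\lfloor d/2\rfloor\ge d/3$.

\subsection{Hard instances and a coupling}

For $x\in[-1,1]^k$, let $\mu_x$ be the law on $\{0,\frac1k,\dots,1\}$ whose cdf equals
\[
\frac14+\frac{2i-1+x_i}{4k}\quad\text{on the cell }\Big[\frac{i-1}k,\frac ik\Big),\qquad i\in[k].
\]
The map $x\mapsto\mu_x$ is affine. Take $\nu_0=\mu_x$ and $\nu_1=\mu_0$ in the Bobkov--Ledoux
formulas. In the formula for $W_2^2$, only pairs of points in the same cell contribute. We obtain
\begin{equation}\label{eq:hard}
W_p(\mu_x,\mu_0)^p=\frac{\|x\|_1}{4k^{p+1}},\qquad p\in\{1,2\}.
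\end{equation}

Suppose the input of each silo $j$ in a set $J$ is a function of $X_j$, where the $X_j$ are
independent and uniform on $\{\pm1\}^k$. The other inputs are fixed. Let $\Pi$ consist of the public
coins and all messages.

\begin{lemma}[Coupling with fresh signs]\label{lem:couple}
There are vectors $X'_j$, $j\in J$, such that, given $\Pi$, the pairs $(X_j,X_j')$ are independent
and each $X'_j$ is uniform on $\{\pm1\}^k$. They satisfy $\sum_j\E\,d_H(X_j,X_j')\le\tau dk$, and
\[
\E\Big\|\sum_{j\in J'}(X_j-X'_j)\Big\|_2^2\le4\tau dk\qquad\text{for every }J'\subset J .
\]
\end{lemma}
\begin{proof}
Given the public coins, the probability of a transcript is a product of one factor per silo, each
depending only on that silo's input. So the $X_j$ remain independent given $\Pi$. Since they are also
independent unconditionally, the mutual informations satisfy
$\sum_jI(X_j;\Pi)\le I((X_j)_j;\Pi)$. The right side is at most the entropy of the messages given the
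public coins, which is at most $dB$.

Apply Lemma~\ref{lem:marton} to each conditional law of $X_j$, independently over $j$. By Jensen's
inequality and Cauchy--Schwarz,
\[
\sum_j\E\,d_H(X_j,X'_j)\le\sum_j\sqrt{k\,I(X_j;\Pi)/2}\le d\sqrt{kB}\le\tau dk .
\]
For $j\ne l$, conditional independence and $\E[X'_j\mid\Pi]=0$ give
\[
\E\langle X_j-X'_j,X_l-X_l'\rangle=\E\big\langle\E[X_j\mid\Pi],\E[X_l\mid\Pi]\big\rangle
=\E\langle X_j,X_l\rangle=0 .
\]
The last claim follows, since $\|X_j-X_j'\|_2^2=4d_H(X_j,X_j')$.
\end{proof}

In the next two subsections, $J=[2r]$, $\nu_{j,0}=\mu_{X_j}$ for $j\in J$, and every other local law
is $\mu_0$. By \eqref{eq:hard},
\begin{equation}\label{eq:norm}
W_p^p=\frac{N}{4dk^{p+1}},\qquad N:=\Big\|\sum_{j\le2r}X_j\Big\|_1 .
\end{equation}

\subsection{Deterministic protocols}

Fix a transcript with $\sum_j\E[d_H(X_j,X_j')\mid\Pi]\le\tau dk$, and let $A_j$ be the conditional
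support of $X_j$. All inputs in $\prod_jA_j$ produce this transcript. For uniform $z\in\{\pm1\}^k$,
both $z$ and $-z$ have the conditional law of $X'_j$. Hence some $z$ satisfies
\[
\sum_{j\le2r}\big(d_H(z,A_j)+d_H((-1)^jz,A_j)\big)\le2\tau dk .
\]
Let $x_j$ and $y_j$ be points of $A_j$ nearest to $z$ and $(-1)^jz$. Then
$\|\sum_jx_j\|_1-\|\sum_jy_j\|_1\ge2rk-4\tau dk\ge dk/2$. By \eqref{eq:norm}, two inputs with the
same output have values of $W_p^p$ that differ by at least $k^{-p}/8$. The error is at least
$k^{-p}/16$ on one of them.

\subsection{Randomized protocols with any number of rounds}

Estimating $N$ is a multiparty form of the Gap-Hamming problem. Bounds of this type are due to
\citet{chakrabarti} for two parties and to \citet{woodruff} for many, and \citet{gopalan} also reduce
from Gap-Hamming. We prove directly the mean-square version that we need.

Put $U:=\sum_{j\le r}X_j$ and $V:=-\sum_{r<j\le2r}X_j$, so that $N=\|U-V\|_1$. Define $U',V'$ in the
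same way from the $X_j'$, and let $Z:=\langle U',V'\rangle/r$. Given $\Pi$, the pairs $(U,U')$ and
$(V,V')$ are independent, and the variables $U_i'/\sqrt r$ and $V'_i/\sqrt r$ are centered and
orthonormal. Thus $\E[Z\mid\Pi]=0$ and $\E Z^2=k$. By Cauchy--Schwarz, every estimate $\widehat N$
computed from $\Pi$ satisfies
\begin{equation}\label{eq:test}
\rms{\widehat N-N}\ge|\E ZN|/\sqrt k .
\end{equation}

\runin{Step 1: an inner-product form.}
For $u\in[-r,r]^k$, define $\Psi(u)\in\mathcal H:=L^2([k]\times[-r,r])$ by
$\Psi(u)(i,t):=\mathbf 1\{u_i>t\}$. Then $\|u-v\|_1=\|\Psi(u)-\Psi(v)\|^2$. Define
$a,b,a^0\in\mathcal H^k$ by
\[
a_i:=\frac{\E[U_i'\Psi(U)\mid\Pi]}{\sqrt r},\qquad
b_i:=\frac{\E[V_i'\Psi(V)\mid\Pi]}{\sqrt r},\qquad
a^0_i:=\frac{\E[U_i'\Psi(U')]}{\sqrt r}=\frac{\E[V_i'\Psi(V')]}{\sqrt r}.
\]
Expand $N=\|\Psi(U)-\Psi(V)\|^2$. The product $Z\|\Psi(U)\|^2$ has conditional mean zero, because
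$V'$ is centered and independent of $(U,U')$. The same holds for $Z\|\Psi(V)\|^2$. Therefore
\[
\E ZN=-2\,\E\langle a,b\rangle,\qquad\text{and likewise}\qquad\E Z\|U'-V'\|_1=-2\|a^0\|^2 .
\]

\runin{Step 2: the size of $a^0$.}
Let $\eta_1,\eta_2$ be independent uniform signs, and let $S$ be an independent sum of $2r-2$ such
signs. Terms of $\E Z\|U'-V'\|_1$ that involve two different coordinates vanish. Since $S$ is even,
\[
2\|a^0\|^2=kr\,\E\big[\eta_1\eta_2|S+\eta_1+\eta_2|\big]
=\frac{kr}4\,\E\big[|S+2|+|S-2|-2|S|\big]=kr\,\PP(S=0).
\]
The central binomial bound $\PP(S=0)\ge1/(2\sqrt r)$ gives $\|a^0\|^2\ge k\sqrt r/4\ge k\sqrt d/7$.

\runin{Step 3: comparison with $a^0$.}
Bessel's inequality, applied given $\Pi$, and Lemma~\ref{lem:couple} yield
\[
\E\|a-a^0\|^2\le\E\|\Psi(U)-\Psi(U')\|^2=\E\|U-U'\|_1\le2k\sqrt{\tau d}\le\tfrac1{16}\|a^0\|^2 .
\]
The same holds for $b$. By Cauchy--Schwarz,
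$\E\langle a,b\rangle\ge(1-\frac14-\frac14-\frac1{16})\|a^0\|^2\ge k\sqrt d/16$. Now \eqref{eq:test}
gives $\rms{\widehat N-N}\ge\sqrt{kd}/8$. By \eqref{eq:norm}, the rms error for $W_p^p$ is at least
$k^{-p-1/2}d^{-1/2}/32$ on some input. This proves both interactive bounds, and the one-shot bound
for $p=1$.

\subsection{Randomized one-shot protocols for $p=2$}

We use an indexing argument, as is usual for sketches \citep[cf.][]{andoni}. Let $\beta_u$ be the law
on $\{0,1\}$ with mass $u$ at $0$. Take $J=[r]$, and give silo $j\le r$ the pair
$(\nu_{j,0},\nu_{j,1})=(\mu_{X_j},\beta_{1/2})$. For $t\in\{0,\dots,k\}$, give the other silos the pair
$(\mu_0,\beta_v)$, with $v$ chosen so that
\[
\nu_1=\beta_{u_t},\qquad u_t:=\frac14+\frac t{2k}.
\]
Such a $v\in[0,1]$ exists, because $|u_t-\frac12|\le\frac14$ and $d-r\ge d/2$. For every $t$ we have
$\nu_0=\mu_{\bar X}$, where $\bar X:=\frac1d\sum_{j\le r}X_j$.

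The cdf $F_0$ is at most $u_t$ on the first $t$ cells and at least $u_t$ on the others. So
\[
T=\frac1{4k^2}\sum_{i>t}(2i-1-2t+\bar X_i).
\]
Let $\omega_t$ be the value of $W_2^2$ on input $t$. By \eqref{eq:W2},
$\omega_{t-1}-\omega_t$ equals $\bar X_t/(2k^2)$ plus a constant that does not depend on the $X_j$.

Consider a one-shot protocol with rms error at most $\varepsilon$ on every input, and let $\Pi$ come
from its run with $t=0$. The messages of the first $r$ silos do not depend on $t$. From $\Pi$ and
fresh coins we can therefore simulate the other silos, and hence the output, for every $t$. This
estimates each $\bar X_t$ with rms error at most $4k^2\varepsilon$. By conditional independence,
\[
16k^5\varepsilon^2\ge\sum_{t=1}^k\E\operatorname{Var}(\bar X_t\mid\Pi)
=\frac1{d^2}\sum_{j\le r}\Big(k-\E\big\|\E[X_j\mid\Pi]\big\|_2^2\Big)
\ge\frac{rk-4\tau dk}{d^2}\ge\frac k{4d}.
\]
The second inequality uses $\E[X_j\mid\Pi]=\E[X_j-X_j'\mid\Pi]$, Jensen's inequality and
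Lemma~\ref{lem:couple}. Hence $\varepsilon\ge k^{-2}d^{-1/2}/8$. Since $k\asymp B$ and
$\sigma=\sqrt{2/d}$, the proof is complete. \qed

\section{Proof of Corollary~\ref{cor:sample}}

Let $n_s:=\sum_jn_{j,s}$. Write $\hat\kappa_p$, $\hat\sigma$, $\hat F_s$ and $G_p^{\mathrm{emp}}$ for
the empirical quantities, with $G_p^{\mathrm{emp}}=0$ and $\hat\kappa_p\hat\sigma=0$ if a group is
absent. The mixture of the local empirical laws is the pooled empirical law. Since $W_p^p\le1$ and
the $L^1$ distances between cdfs and between quantile functions coincide,
\[
|G_p^{\mathrm{emp}}-G_p|\le\Big|\frac{n_0}n-\alpha_0\Big|+2\hat\kappa_p\sum_s\|\hat F_s-F_s\|_1 .
\]
We have $\hat\kappa_p\le n_s/n$, and $\E[\|\hat F_s-F_s\|_1^2\mid n_0]\le1/(4n_s)$ when $n_s>0$.
Thus $\rms{G_p^{\mathrm{emp}}-G_p}\le3/\sqrt n$. Now apply Theorem~\ref{thm:main}(a) given the data.
The upper bound follows from
\[
\E[\hat\kappa_p^2\hat\sigma^2]\le n^{-2}\sum_{j,s}\E n_{j,s}^2\le\sigma^2+1/n .
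\]

For the lower bound, silos that know their laws can generate a sample. They draw the counts with
public coins and the scores with private coins. A randomized protocol for samples therefore gives
one for laws, with the same budget, rounds and error, and Theorem~\ref{thm:main}(b) gives the term
$\gamma_p$. Finally, let all scores in group $1$ be $0$ and those in group $0$ be Bernoulli with mean
$q$. Then $W_p^p=q$, and estimating a Bernoulli mean from at most $n$ observations has minimax rms
error at least $c/\sqrt n$. \qed

\section{Proof of Theorem~\ref{thm:anova}}

\textbf{(a)} Put $e_s:=Q_s-Q_s^*$, $\bar e:=\sum_s\alpha_se_s=\bar Q-\bar Q^*$ and
$g_s:=Q_s^*-\bar Q^*$. The usual variance identity gives
\[
\sum_s\alpha_s\|e_s-\bar e\|_2^2=\Vm-V_0,\qquad\sum_s\alpha_s\|g_s\|_2^2=\Vb-V_0 ,
\]
so $V_0\le\min(\Vm,\Vb)$. Expanding $G_2=\sum_s\alpha_s\|(e_s-\bar e)+g_s\|_2^2$ shows that
$R+2V_0=2\sum_s\alpha_s\langle e_s-\bar e,g_s\rangle$. The bound on $|R+2V_0|$ follows from
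Cauchy--Schwarz.

By \eqref{eq:legendre}, $\int_0^uQ$ is convex in the law, and it is linear for $u=1$. Hence
$\int_0^ue_s\le0$ for all $u$, and $\int e_s=0$. This is the familiar convex ordering between a
barycenter and a mixture. Writing a nondecreasing $\phi$ with values in $[0,1]$ as
$\int\mathbf 1\{\phi>t\}\,dt$, we get $0\le\langle e_s,\phi\rangle\le\|e_s\|_\star$. Therefore
\[
\|e_s\|_2^2=\langle e_s,Q_s\rangle-\langle e_s,Q_s^*\rangle\le\|e_s\|_\star .
\]
The primitives of $e_0$ and $e_1$ have the same sign and $\int\bar e=0$, so
$\alpha_s\|e_s\|_\star\le\|\bar e\|_\star\le\frac12\|\bar e\|_1\le\frac12\sqrt{V_0}$. Summing over the
two groups gives $\Vm\le\sqrt{V_0}$. The last claim of (a) follows from
$\sqrt{(\Vm-V_0)(\Vb-V_0)}\le\sqrt{\Vm\Vb}-V_0$.

\medskip\noindent
\textbf{(b)} Each of $G_2,H_2,\Vm,\Vb,V_0$ is a nonnegative combination, of total weight at most one,
of terms $\|f-g\|_2^2$. Here $f$ and $g$ are obtained from the local cdfs by averaging and by passing
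to quantile functions. Neither operation increases distances in $\|\cdot\|_\star$, by
Proposition~\ref{prop:stab}(a). With the laws chosen in Appendix~\ref{app:det},
Proposition~\ref{prop:stab}(b) bounds each error by $128/k^2$. The error in $R=G_2-\Vm-\Vb$ is at most
$384/k^2$. Conversely, estimates of $\Vm$, $\Vb$ and $R$ add up to an estimate of $G_2$, to which
Theorem~\ref{thm:main}(b) applies. \qed

\end{document}
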